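# ON ATTAINING THE MAXIMAL PROBABILITY OF A PERFECT HEDGE IN NONLINEAR MARKETS

Claude

*Autonomous unpublished manuscript*

We study the existence of a portfolio that maximizes the probability of covering a contingent claim $C$, when the wealth process has a nonlinear, Lipschitz drift and must end above a margin $A$. Spivak and Cvitanić proved existence for a concave drift, under a no-atom hypothesis on the solution of a dual problem. We show that, for a given margin and a given capital above its price, both concavity and this hypothesis can be dropped for all square-integrable claims outside a $\sigma$-porous set. For a concave drift, we then give a condition on the data that yields existence and uniqueness for every capital between the prices of $A$ and $C$: the volatility of $C-A$ at maturity should exist and stay away from the set of shadow risk premia. In a constant-coefficient model with sufficiently regular payoffs, and apart from a boundary case, this condition is also necessary for existence at all maturities, initial prices and capitals. For example, take a Black–Scholes stock with return rate $b$ and volatility $\sigma$, a lending rate $r$ and any larger borrowing rate. A given call option, with zero margin, then has an optimal portfolio for every positive capital below its price if and only if $b-r\le\sigma^2$.

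*AMS 2020 subject classifications.* Primary 91G20, 91G10; secondary 93E20, 60H30.

*Key words and phrases.* Quantile hedging, large investor, different interest rates, backward equations, time change.

## 1. Introduction.

An agent whose capital $x$ is less than the price of a liability $C$ may choose to maximize the probability $P[X^{x,\pi}(T)\ge C]$ over portfolios $\pi(\cdot)$ that respect a margin requirement $X^{x,\pi}(T)\ge A$. In a complete linear market the maximum is attained, by replicating a claim equal to $C$ on one event and to $A$ on its complement [see Kulldorff (1993) and Föllmer and Leukert (1999)]. Spivak and Cvitanić (1999), hereafter [SC], extend this in their Theorem 4.2 to wealth processes with a concave drift, which include large investor models and different rates for borrowing and lending. They need their Assumption 4.2,

$$P\big[\hat\zeta\hat H(T)(C-A)=1\big]=0, \tag{1.1}$$

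in which $(\hat\zeta,\hat H)$ solves a dual control problem and is rarely known. Remark 4.2 of [SC] suggests that (1.1) is only a convenience.

Later work on nonlinear markets mostly concerns the value of the problem, or a relaxed problem in which the indicator of success is replaced by a randomized test. Bouchard, Elie and Touzi (2009) characterize the value by a PDE. Bouchard, Elie and Réveillac (2015) use backward stochastic differential equations (BSDEs), and obtain duality and existence for the convexified problem when the driver is convex. Bénézet, Chassagneux and Yang (2023) show that the original and relaxed values agree for any Lipschitz driver, and that the relaxed value is attained under convexity. Ji and Zhou (2010) prove a Neyman–Pearson lemma for $g$-probabilities, and Bénézet, Chassagneux and Reisinger (2021) give a numerical scheme for the value. An optimal randomized test, however, need not give an optimal portfolio. In composite testing problems, Leung, Song and Yang (2013) remove the randomization with the help of a random variable independent of the densities involved, and such a variable need not exist here. Our subject is existence for the original problem, in the original Brownian filtration.

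In Section 2 we describe the model and recall the relaxed problem. A simple example shows that (1.1) cannot just be deleted from the theorem of [SC].

In Section 3 the drift is only assumed to be Lipschitz. For fixed $A$, and fixed $x$ above the price of $A$, we prove that an optimal portfolio exists for all claims outside a $\sigma$-porous set (Theorem 3.1). Neither concavity nor (1.1) is assumed. The perturbation argument is modeled on the generic well-posedness results of Deville and Revalski (2000).

In Section 4 we return to a concave drift, with random coefficients, and replace (1.1) by a condition on the claim and on the drift near maturity (Theorem 4.1). It can be checked without solving any control problem. The main step is related to the result of Martini (2000) that a stochastic integral with a bounded, uniformly elliptic integrand has no atoms.

Section 5 contains our main result, Theorem 5.1. There the drift is concave with constant coefficients, and the payoffs are locally Lipschitz functions of the log-prices, of exponential growth and twice continuously differentiable off a null set. Apart from a boundary case, we show that the condition of Section 4 is necessary and sufficient for existence at all maturities, initial prices and capitals, and also for (1.1) to hold at all of them. Under a nondegeneracy condition, met by calls and puts in the two models of [SC], its failure rules out an optimal portfolio for an interval of capitals at *every* maturity and initial price. The difficulty is that the original and relaxed values are equal, so that nonexistence cannot be detected by comparing values. We perturb an exact optimizer by a random change of time, a stochastic counterpart of the reparametrizations used for regularity in the calculus of variations [see Ambrosio, Ascenzi and Buttazzo (1989)].

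## 2. A market model with nonlinear drift.

Let $W(\cdot)$ be a Brownian motion in $\mathbb R^d$, with augmented filtration $\{\mathscr F(t)\}_{0\le t\le T}$. We write $E_t$ for $E[\,\cdot\mid\mathscr F(t)]$ and $\mathbf L^2$ for $\mathbf L^2(\Omega,\mathscr F(T),P)$. As in Section 4 of [SC], the wealth process $X(\cdot)=X^{x,\pi}(\cdot)$ satisfies

$$dX(t)=g(t,\pi(t),X(t))\,dt+\pi'(t)\sigma(t)\,dW(t),\qquad X(0)=x, \tag{2.1}$$

where $\sigma(\cdot)$ and $\sigma^{-1}(\cdot)$ are bounded and progressively measurable. With $z=\sigma'\pi$ and $f(t,z,x):=g(t,(\sigma'(t))^{-1}z,x)$, this reads

$$dX(t)=f(t,z(t),X(t))\,dt+z'(t)\,dW(t). \tag{2.2}$$

The following assumption is in force throughout the paper.

ASSUMPTION 2.1. The random field $f$ is progressively measurable, $f(t,0,0)=0$, and for some constant $L$,
$$|f(t,z,x)-f(t,\bar z,\bar x)|\le L(|z-\bar z|+|x-\bar x|).$$

Let $A\le C$ belong to $\mathbf L^2$, and put $D:=C-A$. A progressively measurable portfolio is *admissible*, written $\pi(\cdot)\in\mathscr A(x)$, if $E\int_0^T|\pi(t)|^2dt<\infty$ and $X^{x,\pi}(T)\ge A$. It is *optimal* if it attains

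$$V(x):=\sup_{\pi(\cdot)\in\mathscr A(x)}P[X^{x,\pi}(T)\ge C]. \tag{2.3}$$

We need some standard facts on BSDEs; see El Karoui, Peng and Quenez (1997), hereafter [EPQ], and Briand et al. (2003). Every $\xi\in\mathbf L^2$ is replicated by a unique square-integrable solution $(X,z)$ of (2.2) with $X(T)=\xi$. For $p\ge2$,

$$E_t\Big[\sup_{t\le s\le T}|X(s)|^p+\Big(\int_t^T|z(s)|^2ds\Big)^{p/2}\Big]\le K_p\,E_t|\xi|^p. \tag{2.4}$$

We denote the price by $\rho_t(\xi):=X(t)$, and set $\rho:=\rho_0$, $A(0):=\rho(A)$ and $C(0):=\rho(C)$.

Let $\mathscr H$ be the set of processes $H(\cdot)$ with
$$dH(t)=H(t)[\mu(t)\,dt-\theta'(t)\,dW(t)],\qquad H(0)=1,$$
where $\mu,\theta$ are progressively measurable and $|\mu|,|\theta|\le L$. Suppose that $(X,z)$ solves (2.2), and that the square-integrable pair $(\tilde X,\tilde z)$ solves (2.2) with an additional term $-e(t)\,dt$, where $\int_0^T|e|\,dt\in\mathbf L^2$. Write $f(t,z,X)-f(t,\tilde z,\tilde X)$ as $\theta'(z-\tilde z)-\mu(X-\tilde X)$. Itô's rule then gives, for the corresponding $H\in\mathscr H$,

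$$H(t)[X(t)-\tilde X(t)]=E_t\Big[H(T)[X(T)-\tilde X(T)]-\int_t^TH(s)e(s)\,ds\Big]. \tag{2.5}$$

The moments of $H(T)$ and $1/H(T)$ are bounded uniformly over $\mathscr H$. By the Cauchy–Schwarz inequality, therefore,

$$|\rho(\xi+\eta)-\rho(\xi)|\le K\|\eta\|_2,\qquad \rho(\xi+\eta)-\rho(\xi)\ge K^{-1}\big(E\sqrt\eta\,\big)^2\quad\text{if }\eta\ge0. \tag{2.6}$$

Moreover, $H(T)/H(t)-1$ has conditional mean and variance of order $T-t$. Taking $\tilde X\equiv0$ in (2.5), we get

$$|\rho_t(\xi)-E_t\xi|\le K\sqrt{(T-t)\operatorname{Var}_t(\xi)}+K(T-t)|E_t\xi|. \tag{2.7}$$

The constants in (2.4) and (2.7) depend on the horizon only through an upper bound on $T-t$.

For $x\ge A(0)$, the monotonicity of $\rho$, and that of wealth in the initial capital, give

$$V(x)=\sup\{P[\Lambda]:\ \Lambda\in\mathscr F(T),\ \rho(A+D1_\Lambda)\le x\}. \tag{2.8}$$

Let $\mathscr R$ be the set of *tests*, that is, of $\mathscr F(T)$-measurable random variables with values in $[0,1]$. The next lemma is known [Bouchard, Elie and Réveillac (2015), Bénézet, Chassagneux and Yang (2023)]. We include a proof in the form that we need.

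LEMMA 2.1. *For $x>A(0)$,*

$$V(x)=\sup\{E\varphi:\ \varphi\in\mathscr R,\ \rho(A+D\varphi)\le x\}. \tag{2.9}$$

PROOF. Let $\varphi$ be feasible in (2.9) and put $\xi=A+D\varphi$. We have to show that $E\varphi\le V(x)$. Replacing $\varphi$ by $(1-\varepsilon)\varphi$, we may assume by (2.6) that $\rho(\xi)<x$.

For $t<T$, let $U_t$ be a function of $W(T)-W(t)$ that is uniformly distributed on $[0,1]$. Put $\Lambda_t=\{U_t\le E_t\varphi\}$ and $\xi_t=A+D1_{\Lambda_t}$. Then $P[\Lambda_t]=E\varphi$, and as $t\uparrow T$,
$$E_t\xi_t=E_tA+E_tD\,E_t\varphi+E_t[(D-E_tD)1_{\Lambda_t}]\to\xi\quad\text{in }\mathbf L^2.$$
By (2.7), $\rho_t(\xi_t)-\rho_t(\xi)\to0$ in $\mathbf L^2$. By (2.5), $|\rho(\xi_t)-\rho(\xi)|\le K\|\rho_t(\xi_t)-\rho_t(\xi)\|_2$. Hence $\Lambda_t$ is feasible in (2.8) for $t$ close to $T$. □

REMARK 2.1. Let $A(0)<x<C(0)$. Then $V(x)<1$, since $\rho$ is continuous. A maximizer $\varphi$ in (2.9) satisfies $\rho(A+D\varphi)=x$, for otherwise $\varphi+\varepsilon(1-\varphi)$ would do better. Since $\rho$ is strictly monotone, the optimal portfolios are exactly those that replicate $A+D\varphi$, where $\varphi$ is a maximizer in (2.9) and is the indicator of an event.

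EXAMPLE 2.1. *Strong price pressure.* As in Example 4.1 of [SC], let $d=1$, $\sigma=1$, $A=0$, $C=1$ and $g=b\pi-\varepsilon|\pi|$, but now take $\varepsilon>|b|$. For $0<x<1$, the test $\varphi\equiv x$ shows that $V(x)\ge x$. On the other hand, every admissible portfolio satisfies
$$P[X(T)\ge1]\le EX(T)\le x-(\varepsilon-|b|)\,E\int_0^T|\pi(t)|\,dt .$$
An optimal portfolio would thus have to vanish, and would then succeed with probability zero. There is no optimal portfolio for any $x\in(0,1)$.

## 3. The case of a Lipschitz drift.

In this section we impose only Assumption 2.1. We fix $A\in\mathbf L^2$ and $x>A(0)$, and let $D=C-A$ vary in the complete metric space $\mathscr M:=\{D\in\mathbf L^2:D\ge0\}$. Denote the value (2.3) by $v(D)$, and put
$$\mathscr M_n:=\{D\in\mathscr M:\ \|D\|_2\le n,\ v(D)\le1-1/n\}.$$

DEFINITION 3.1. A set $\mathscr N\subset\mathscr M$ is *porous* if there is $\gamma>0$ with the following property: for every $D\in\mathscr N$ and $0<\varepsilon\le1$, some ball in $\mathscr M$ of radius $\gamma\varepsilon$, with center at distance at most $\varepsilon$ from $D$, does not meet $\mathscr N$. A countable union of porous sets is *$\sigma$-porous*.

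Porous sets are nowhere dense, so the complement of a $\sigma$-porous set contains a dense $G_\delta$ set. We first bound, in both directions, the rate at which capital can be exchanged for probability.

LEMMA 3.1. *There is a constant $K_n$ such that, for $D\in\mathscr M_n$, $\Lambda\in\mathscr F(T)$ and $0\le u\le1$:*

(i) *if $\rho(A+D1_\Lambda)\le x+u$, then $P[\Lambda]\le v(D)+K_nu$;*

(ii) *if $\rho(A+D1_\Lambda)\le x-u$, then $P[\Lambda]\le v(D)-u/K_n$.*

PROOF. (i) Put $\eta=D1_\Lambda$. We may assume that $\rho(A+\eta)>x$. By (2.5) and Hölder's inequality,
$$x-A(0)\le K\|\eta\|_{3/2},\qquad E\eta^{3/2}\le(E\sqrt\eta\,)^{1/3}(E\eta^2)^{2/3}.$$
Thus $E\sqrt\eta$ is bounded away from zero. By (2.6), there is $k>0$, independent of $D$ and $\Lambda$, such that $\rho(A+(1-s)\eta)\le x+u-ks$ for $0\le s\le1$. If $u\le k$, take $s=u/k$. Lemma 2.1 gives $(1-s)P[\Lambda]\le v(D)$, and so $P[\Lambda]\le v(D)+u/k$. If $u>k$, this last inequality is trivial.

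(ii) Let $s=u/(Kn)$, with $K\ge1$ as in (2.6). The test $1_\Lambda+s1_{\Lambda^c}$ is feasible. Hence $v(D)\ge P[\Lambda]+s(1-P[\Lambda])\ge P[\Lambda]+s/n$. □

THEOREM 3.1. *Let Assumption 2.1 hold, and fix $A\in\mathbf L^2$ and $x>A(0)$. There is a $\sigma$-porous set $\mathscr N\subset\mathscr M$ such that an optimal portfolio exists whenever $C-A\in\mathscr M\setminus\mathscr N$. If, in addition, $x<C(0)$, this portfolio is unique and replicates $C1_{\hat\Lambda}+A1_{\hat\Lambda^c}$ for some event $\hat\Lambda$. In that case the success events of every maximizing sequence of portfolios converge to $\hat\Lambda$ in measure.*

PROOF. Give the events, modulo null sets, the complete metric $P[\Lambda\triangle\bar\Lambda]$. For $u>0$, the set
$$\mathscr S(D,u):=\{\Lambda:\ \rho(A+D1_\Lambda)\le x,\ P[\Lambda]\ge v(D)-u\}$$
is closed and nonempty. We claim that
$$\mathscr N_n:=\{D\in\mathscr M_n:\ \operatorname{diam}\mathscr S(D,u)>1/n\text{ for all }u>0\}$$
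is porous. Let $m=1/(6n)$, and let $\gamma>0$ be small. The constants $K$ below may depend on $n$, but not on $\gamma$, $\varepsilon$ or $D$.

Given $D\in\mathscr N_n$ and $0<\varepsilon\le1$, choose $\Lambda_0\in\mathscr S(D,\gamma\varepsilon)$, and raise the claim outside this event by setting $D_1:=D+\varepsilon1_{\Lambda_0^c}$. Consider any $D_2\in\mathscr M_n$ with $\|D_2-D_1\|_2\le\gamma\varepsilon$. Since $D_11_{\Lambda_0}=D1_{\Lambda_0}$, we have $\rho(A+D_21_{\Lambda_0})\le x+K\gamma\varepsilon$. Lemma 3.1(i) gives $v(D_2)\ge P[\Lambda_0]-K\gamma\varepsilon$. Hence every $\Lambda\in\mathscr S(D_2,\gamma\varepsilon)$ satisfies

$$P[\Lambda]\ge v(D)-K\gamma\varepsilon. \tag{3.1}$$

By (2.6), it also satisfies
$$\rho(A+D1_\Lambda)\le x+K\gamma\varepsilon-K^{-1}\varepsilon\,P[\Lambda\setminus\Lambda_0]^2.$$
If $P[\Lambda\setminus\Lambda_0]\ge m$ and $\gamma$ is small, Lemma 3.1(ii) gives $P[\Lambda]\le v(D)-\varepsilon m^2/(2KK_n)$. This contradicts (3.1) for small $\gamma$. Therefore $P[\Lambda\setminus\Lambda_0]<m$. Using (3.1) again, we obtain for small $\gamma$
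$$P[\Lambda\triangle\Lambda_0]=2P[\Lambda\setminus\Lambda_0]+P[\Lambda_0]-P[\Lambda]\le3m.$$
Thus $\operatorname{diam}\mathscr S(D_2,\gamma\varepsilon)\le1/n$ and $D_2\notin\mathscr N_n$, which proves the claim.

Let $\mathscr N=\bigcup_n\mathscr N_n$ and $D\notin\mathscr N$. If $x\ge C(0)$, a perfect hedge is available. Otherwise $D\in\mathscr M_n$ for all large $n$, so the nested closed sets $\mathscr S(D,u)$ shrink to a single event $\hat\Lambda$ as $u\downarrow0$. The assertions now follow from Remark 2.1. □

Example 2.1 shows that $\mathscr N$ cannot be taken empty. In the remaining sections we ask whether existence holds for a given claim.

## 4. The case of a concave drift.

From now on we add the following assumption.

ASSUMPTION 4.1. The function $(z,x)\mapsto f(\omega,t,z,x)$ is concave for every $(\omega,t)$.

Introduce the conjugate function and the set of *shadow risk premia*,

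$$\tilde f(t,\theta,\mu):=\sup_{z,x}\,[f(t,z,x)-\theta'z+\mu x]\ge0,\qquad \Theta(t):=\Big\{\theta:\ \sup_z\,[f(t,z,0)-\theta'z]<\infty\Big\}. \tag{4.1}$$

In the notation of [SC], $\theta=-\sigma^{-1}\nu$. For $H\in\mathscr H$, put $\alpha(H):=E\int_0^TH(t)\tilde f(t,\theta(t),\mu(t))\,dt$. If $\alpha(H)<\infty$, then $\theta(t)\in\Theta(t)$ almost everywhere. The *gap* of such an $H$ along a square-integrable wealth process $(X,z)$ is

$$G(t):=\tilde f(t,\theta(t),\mu(t))-f(t,z(t),X(t))+\theta'(t)z(t)-\mu(t)X(t)\ge0, \tag{4.2}$$

and Itô's rule shows that

$$H(t)X(t)-\int_0^tH(s)\big[\tilde f(s,\theta(s),\mu(s))-G(s)\big]ds\quad\text{is a martingale.} \tag{4.3}$$

A measurable choice of supergradients makes the gap vanish. This gives the representation $\rho(\xi)=\max_{H\in\mathscr H}\{E[H(T)\xi]-\alpha(H)\}$; see Section 3 of [EPQ]. The dual problem of [SC] is to minimize

$$F(\zeta,H):=E(1-\zeta H(T)D)^++\zeta\big(x-E[H(T)A]+\alpha(H)\big) \tag{4.4}$$

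over $\zeta>0$ and $H\in\mathscr H$.

DEFINITION 4.1. Let $\varphi\in\mathscr R$ and $Y=\zeta H$, where $\zeta>0$, $H\in\mathscr H$ and $\alpha(H)<\infty$. The pair $(\varphi,Y)$ is *extremal* if the gap of $H$ vanishes along the wealth process replicating $A+D\varphi$, and

$$\varphi=1\ \text{ on }\{Y(T)D<1\},\qquad\varphi=0\ \text{ on }\{Y(T)D>1\}. \tag{4.5}$$

The next proposition collects the duality theory that we need. Its ideas come from Cuoco and Cvitanić (1998), [SC] and Bouchard, Elie and Réveillac (2015).

PROPOSITION 4.1. *Let $A(0)<x<C(0)$. The problems (2.9) and (4.4) both have solutions. If $\varphi$ and $(\hat\zeta,\hat H)$ are any such solutions, then $(\varphi,\hat\zeta\hat H)$ is extremal.*

PROOF. Since $\rho$ is convex and continuous, the feasible set in (2.9) is weakly compact in $\mathbf L^2$, and a maximizer exists. For any feasible $\varphi$ and any $Y=\zeta H$ with $\alpha(H)<\infty$, (4.3) gives
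$$F(\zeta,H)-E\varphi=E\big[(1-Y(T)D)^+-\varphi(1-Y(T)D)\big]+\zeta[x-\rho(A+D\varphi)]+E\int_0^TYG\,dt .$$
The three terms are nonnegative. It is therefore enough to find $(\zeta,H)$ with $F(\zeta,H)=V(x)$.

As $\rho(A)<x$, there is a Lagrange multiplier $\zeta\ge0$ such that
$$V(x)=\sup_{\varphi\in\mathscr R}\{E\varphi-\zeta[\rho(A+D\varphi)-x]\}.$$
Here $\zeta>0$, because $V(x)<1$. Parametrize $\mathscr H$ by $(H\theta,H\mu)$. These pairs form a bounded, closed, convex subset of $\mathbf L^2(dt\otimes dP)$, and $H$ is a continuous affine function of them. The identity
$$H\tilde f(t,\theta,\mu)=\sup_{z,y}\,[Hf(t,z,y)-(H\theta)'z+(H\mu)y]$$
and Fatou's lemma show that $\alpha$ is convex and lower semicontinuous. Insert the representation of $\rho$ and apply the minimax theorem of Fan (1953), with $\mathscr R$ weakly compact. We get $V(x)=\inf_HF(\zeta,H)$, and the infimum is attained by weak compactness. □

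We record one more identity. Let $(\varphi,Y)$ be extremal, let $\bar\varphi$ be any test, and let $X,\bar X$ replicate $A+D\varphi$ and $A+D\bar\varphi$. If $\bar G$ is the gap of $H$ along $\bar X$, then (4.3) and (4.5) give

$$\begin{aligned}Y(t)[\bar X(t)-X(t)]&=E_t[\bar\varphi-\varphi]+J(t),\\ J(t)&:=E_t\Big[|Y(T)D-1|\,|\bar\varphi-\varphi|+\int_t^TY(s)\bar G(s)\,ds\Big].\end{aligned} \tag{4.6}$$

Note that $J(\cdot)$ is a nonnegative supermartingale.

DEFINITION 4.2. An $\mathscr F(T)$-measurable random vector $\beta$ is a *terminal volatility* of $D$ if there are $\mathscr F(t)$-measurable random variables $\ell(t)$ such that, as $t\uparrow T$,
$$\frac{\log D-\ell(t)-\beta'[W(T)-W(t)]}{\sqrt{T-t}}\to0\quad\text{in probability on }\{D>0\}.$$

PROPOSITION 4.2. *Suppose that $D$ has a terminal volatility $\beta$, and that*

$$\liminf_{t\uparrow T}\operatorname{dist}(\beta,\Theta(t))>0\quad\text{a.s. on }\{D>0\}. \tag{4.7}$$

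*Then $P[\zeta H(T)D=1]=0$ for every $\zeta>0$ and every $H\in\mathscr H$ with $\alpha(H)<\infty$.*

PROOF. Fix $n$, and let $\Gamma=\{\zeta H(T)D=1,\ |\beta|\le n\}$. With $\delta=T-t$, put
$$\beta_t=E_t[\beta1_{\{|\beta|\le n\}}],\qquad M_t=\frac1{\sqrt\delta}\int_t^T(\theta(s)-\beta_t)'dW(s),\qquad m_t=\frac{\ell(t)+\log(\zeta H(t))}{\sqrt\delta}.$$
On $\Gamma$ we have $\log D=-\log(\zeta H(t))+\int_t^T\theta'dW+O(\delta)$ and $\beta_t\to\beta$. Hence $M_t-m_t\to0$ in probability on $\Gamma$. The events $\Gamma_t=\{E_t1_\Gamma>1/2\}$ satisfy $P[\Gamma_t\triangle\Gamma]\to0$, so that $1_{\Gamma_t}(M_t-m_t)\to0$ in probability as well.

The variables $M_t$ are bounded in $\mathbf L^4$, and $E_tM_t=0$. Let $\chi$ denote truncation to $[-R,R]$. Since $\Gamma_t$ and $m_t$ are $\mathscr F(t)$-measurable,
$$E[1_{\Gamma_t}M_t^2]=E[1_{\Gamma_t}M_t(M_t-\chi(m_t))]\le K\|M_t-\chi(M_t)\|_2+K\|1_{\Gamma_t}(\chi(M_t)-\chi(m_t))\|_2.$$
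The first term is at most $K/R$, and the second tends to zero by bounded convergence. As $R$ is arbitrary,
$$E\Big[1_{\Gamma_t}\frac1\delta\int_t^T|\theta(s)-\beta_t|^2ds\Big]=E[1_{\Gamma_t}M_t^2]\to0.$$
Along a sequence $t\uparrow T$, it follows that $\delta^{-1}\int_t^T|\theta(s)-\beta|^2ds\to0$ a.s. on $\Gamma$. Since $\theta(s)\in\Theta(s)$ almost everywhere, (4.7) forces $P[\Gamma]=0$. □

Combining the two propositions with Remark 2.1, we obtain the following theorem.

THEOREM 4.1. *Let Assumptions 2.1 and 4.1 hold, and suppose that $C-A$ has a terminal volatility satisfying (4.7). Then, for every $x\in(A(0),C(0))$, each solution $(\hat\zeta,\hat H)$ of the dual problem satisfies (1.1), and there is a unique optimal portfolio. It replicates*
$$C1_{\{\hat\zeta\hat H(T)(C-A)\le1\}}+A1_{\{\hat\zeta\hat H(T)(C-A)>1\}}.$$

EXAMPLE 4.1. *European and Asian claims.* Let $dS(t)=\operatorname{diag}(S(t))[b(t)\,dt+\sigma(t)\,dW(t)]$, with bounded random coefficients that are continuous at $T$. Let $D=h(S(T),I(T))$, where $I(t)=\int_0^tS(u)\,du$. Suppose that, a.s. on $\{D>0\}$, the function $h$ is differentiable at $(S(T),I(T))$. Take $\ell(t)=\log h(S(t),I(t))$ when this is defined, and zero otherwise. A first-order expansion shows that
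$$\beta=\sigma'(T)\operatorname{diag}(S(T))\,\nabla_s\log h(S(T),I(T))$$
is a terminal volatility. In particular, $\beta=0$ if $D$ is constant or is a fixed-strike Asian option.

Suppose that the agent lends at rate $r(\cdot)$ and borrows at rate $R(\cdot)\ge r(\cdot)$, both bounded and continuous at $T$. With $\tilde{\mathbf 1}=(1,\dots,1)'$, we have

$$g(t,\pi,x)=\min_{r(t)\le y\le R(t)}\big[yx+\pi'(b(t)-y\tilde{\mathbf 1})\big]. \tag{4.8}$$

Then $\Theta(t)$ is the segment $\{\sigma^{-1}(t)(b(t)-y\tilde{\mathbf 1}):r(t)\le y\le R(t)\}$, and (4.7) says that $\beta\notin\Theta(T)$ a.s. on $\{D>0\}$.

## 5. A market model with constant coefficients.

We now prove a converse to Theorem 4.1. Put $B(t):=w+W(t)$, where $w\in\mathbb R^d$. Stock prices with constant coefficients can be written at time $T$ as $S_i(T)=\exp\{(\sigma B(T))_i\}$, and choosing $w$ amounts to choosing $S(0)$.

ASSUMPTION 5.1. The concave function $f$ does not depend on $(\omega,t)$. Moreover, $A=a(B(T))$ and $C=c(B(T))$, where $a\le c$ are locally Lipschitz and $|a|+|c|+|\nabla a|+|\nabla c|\le Ke^{K|v|}$ at almost every $v\in\mathbb R^d$.

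The set $\Theta(t)\equiv\Theta$ is now deterministic. Let $h:=c-a$, and let $\mathscr O$ be the open set of points near which $h>0$ and $a,c$ are twice continuously differentiable. Define
$$\beta(v):=\nabla h(v)/h(v),\qquad v\in\mathscr O.$$

DEFINITION 5.1. A point $v\in\mathscr O$ is *nondegenerate* if, for $u=a$ or for $u=c$, the vector $\nabla u(v)$ does not maximize $z\mapsto f(z,u(v))-\beta'(v)z$.

Until Theorem 5.1, we fix $v_0\in\mathscr O$ with $\beta(v_0)\in\operatorname{int}\Theta$. Let $U_j$ be the open ball with center $v_0$ and radius $j\eta$. Choose $\eta,\kappa>0$ so small that $\overline{U_3}\subset\mathscr O$, and that the closed ball of radius $2\kappa$ around $\beta(v)$ lies in $\Theta$ for every $v\in U_3$. The constants $K$ below may change from line to line. They do not depend on $T$, on $w$ or on the extremal pair considered.

For $v\in U_2$, $u\in\{a,c,h\}$ and all $y,\bar y\in\mathbb R^d$, we have

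$$|u(v+y+\bar y)-u(v+y)-\nabla u(v)'\bar y|\le K|\bar y|(|y|+|\bar y|)e^{K(|y|+|\bar y|)}. \tag{5.1}$$

This follows from smoothness if $|y|+|\bar y|\le\eta$, and from the growth condition otherwise.

LEMMA 5.1. *Let $v\in U_3$ and $\beta=\beta(v)$. Then*

$$f(z,x)\le\beta'z-\kappa|z|+K(1+|x|). \tag{5.2}$$

*The function $Q(q):=q^2f(z/q,x)-f(z,x)-(q-1)\beta'z$ is Lipschitz on $[1/2,2]$ with constant $K(|z|+|x|)$, and*

$$Q(q)\ge(1-q)\big[\kappa|z|-K(1+|x|)\big],\qquad 1/2\le q\le1. \tag{5.3}$$

PROOF. Let $f_\infty(z)=\lim_{s\to\infty}f(sz,0)/s$. Since $f_\infty(z)\le\theta'z$ for all $\theta\in\Theta$, we have $f_\infty(z)\le\beta'z-2\kappa|z|$. The functions $f(s\,\cdot,0)/s$ have a common Lipschitz constant, so they converge uniformly on the unit sphere. Hence
$$f(z,x)-f_\infty(z)\le\tfrac12\kappa|z|+K(1+|x|),$$
and (5.2) follows. For $q\le1$, concavity gives $f(z/q,x)\ge f(z,x)+(1/q-1)f_\infty(z)$. Therefore
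$$Q(q)\ge(1-q)\big[\beta'z-f_\infty(z)-(1+q)(f(z,x)-f_\infty(z))\big],$$
which yields (5.3). The Lipschitz bound is immediate from Assumption 2.1. □

In what follows, $(X,z)$ denotes the wealth process replicating $A+D\varphi$.

LEMMA 5.2. *Let $(\varphi,Y)$ be extremal and $\delta=T-t\le1$. On $\{B(t)\in U_2\}$,*
$$E_t\int_t^T(1+|X(s)|+|z(s)|)\,ds\le K\delta.$$

PROOF. Write $v=B(t)$, $\beta=\beta(v)$, $p=E_t\varphi$ and $\Delta W=W(T)-W(t)$. The right-hand side of (2.4) is bounded on the event considered, which takes care of $1+|X|$. Apply (4.6) with $\bar\varphi=p$, and then (2.7) and (5.1), to get

$$X(t)\le\rho_t(A+Dp)\le a(v)+h(v)p+K\delta. \tag{5.4}$$

By (2.4), $\int_t^Tf(z,X)\,ds$ has conditional $\mathbf L^2$-norm at most $K\sqrt\delta$. Hence (2.2) gives $E_t\int_t^T\beta'z\,ds=E_t[X(T)\beta'\Delta W]+O(\delta)$. Together with (5.2), this implies
$$X(t)\ge E_t[X(T)(1-\beta'\Delta W)]+\kappa E_t\int_t^T|z|\,ds-K\delta.$$
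By (5.1), $E_t[A(1-\beta'\Delta W)]=a(v)+O(\delta)$. By the definition of $\beta$, we also have $E_t|D(1-\beta'\Delta W)-h(v)|\le K\delta$. The first term on the right is thus $a(v)+h(v)p+O(\delta)$, and comparison with (5.4) completes the proof. □

Lemma 5.2 does not prevent the agent from making a large bet in a very short time. A bet of unit variance lasting a time $\varepsilon$ contributes only $\sqrt\varepsilon$ to $\int|z|\,ds$. The next proposition excludes such bets. The idea is that a fast bet becomes cheaper if it is made faster still.

PROPOSITION 5.1. *Let $(\varphi,Y)$ be extremal and $T-t\le1$. On $\{B(t)\in U_1\}$,*
$$E_t\int_t^T|z(s)|^2ds\le K\sqrt{T-t}.$$

PROOF. For almost every path of $W$ on $[0,t]$, the pair remains extremal on $[t,T]$, with initial point $B(t)$ and Brownian motion $W(t+\cdot)-W(t)$. This is clear from Definition 4.1. We may therefore assume that $t=0$, $T\le1$ and $w\in U_1$. Put $\Xi:=1+|X|+|z|$. By (2.4), every moment of $\sup|X|$ and of $\int_0^T\Xi^2dt$ is bounded by a constant.

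*Step 1: A change of clock.* For $n\ge1$, define the bounded, progressively measurable processes
$$k_1(t)=(|z(t)|\wedge n)1_{\{B(t)\in U_2,\ t\le T-1/n\}},\qquad k_2(t)=\int_0^t\frac{k_1(s)}{T-s}\,ds.$$
Fubini's theorem and Hardy's inequality give, path by path,
$$\int_0^Tk_2\,dt=\int_0^Tk_1\,dt,\qquad\int_0^Tk_2^2\,dt\le4\int_0^Tk_1^2\,dt\le4\int_0^T|z|^2dt.$$
Let $\lambda>0$ be so small that $\lambda(k_1+k_2)\le1/2$, and set
$$q=\sqrt{1-\lambda(k_1-k_2)},\qquad\tau(t)=\int_0^tq^2\,ds,\qquad N(t)=\int_0^t(q-1)\,dW.$$
Then $\tau(T)=T$ and $|q-1|\le\lambda(k_1+k_2)$. The Burkholder–Davis–Gundy inequalities yield

$$\big\|\sup_t|N(t)|\big\|_p\le K_p\lambda,\qquad p\ge2. \tag{5.5}$$

Here and in the rest of the proof, the constants are independent of $n$ and $\lambda$. Let $(X^\lambda,z^\lambda)$ solve the BSDE

$$dX^\lambda=q^2f(z^\lambda/q,X^\lambda)\,dt+(z^\lambda)'dW,\qquad X^\lambda(T)=\bar A+\bar D\varphi, \tag{5.6}$$

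where $\bar A=a(B(T)+N(T))$ and $\bar D=h(B(T)+N(T))$. We claim that

$$X^\lambda(0)\ge X(0). \tag{5.7}$$

Define $\bar W(\tau(t))=W(t)+N(t)$ and $\bar X(\tau(t))=X^\lambda(t)$. By Lévy's theorem, $\bar W$ is a Brownian motion on $[0,T]$ for the filtration $\{\mathscr F(\tau^{-1}(u))\}$. The process $\bar X$ solves (2.2) driven by $\bar W$, with $\bar z(\tau(t))=z^\lambda(t)/q(t)$.

Write $Y=\zeta H$ and the coefficients of $H$ as progressively measurable functionals of $W$, and let $\bar Y$ be the same functional of $\bar W$. The martingale property (4.3) uses only Itô's rule, so it holds in the new filtration. It gives $E[\bar Y(T)\bar X(T)]\le\zeta[X^\lambda(0)+\alpha(H)]$, and hence
$$E\varphi-\zeta X^\lambda(0)\le E(1-\bar Y(T)\bar D)^+-E[\bar Y(T)\bar A]+\zeta\alpha(H).$$
The triple $(\bar Y(T),\bar A,\bar D)$ has the same law as $(Y(T),A,D)$. By extremality, the right-hand side therefore equals $E\varphi-\zeta X(0)$. This proves (5.7).

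*Step 2: A comparison process.* Put $\beta=\beta(w)$ and
$$\Psi(t)=\nabla a(w)+\beta\,[X(t)-a(w)],\qquad\tilde X=X+\Psi'N.$$
Then $\tilde X(0)=X(0)$. Itô's rule gives $d\tilde X=[q^2f(\tilde z/q,\tilde X)-e]\,dt+\tilde z'dW$, where
$$\begin{aligned}\tilde z&=(1+\beta'N)z+(q-1)\Psi,\\ e&=q^2f(\tilde z/q,\tilde X)-(1+\beta'N)f(z,X)-(q-1)\beta'z.\end{aligned}$$
With $Q$ as in Lemma 5.1, evaluated at $(z,X)$, we have
$$|e-Q(q)|\le K|N|\,\Xi+K\lambda(k_1+k_2)(1+|X|).$$
The number $q_1=\sqrt{1-\lambda k_1}$ satisfies $\lambda k_1/2\le1-q_1\le\lambda k_1$ and $|q-q_1|\le\lambda k_2$. Lemma 5.1 thus gives

$$e\ge\tfrac12\lambda\kappa k_1|z|-K\big[\lambda k_1(1+|X|)+\lambda k_2\Xi+|N|\Xi\big]. \tag{5.8}$$

Since $Q(1)=0$, it also gives $|e|\le K[\lambda(k_1+k_2)+|N|]\,\Xi$, so that $\|\int_0^T|e|\,dt\|_2\le K\lambda$.

At maturity,
$$\Psi(T)=\nabla a(w)+\varphi\nabla h(w)+\beta\,[X(T)-a(w)-\varphi h(w)].$$
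It follows from (5.1) that
$$|X^\lambda(T)-\tilde X(T)|\le K|N(T)|\,(|W(T)|+|N(T)|)\,e^{K(|W(T)|+|N(T)|)}.$$
The exponential has bounded moments, because $|q-1|\le1/2$. By (5.5),

$$\|X^\lambda(T)-\tilde X(T)\|_2\le K\lambda(\sqrt T+\lambda). \tag{5.9}$$

*Step 3: Conclusion.* Apply (2.5) to the drift in (5.6), whose Lipschitz constant is at most $2L$, and call the resulting process $H^\lambda$. By (5.7) and (5.9),
$$E\int_0^TH^\lambda e\,dt\le E\big[H^\lambda(T)(X^\lambda(T)-\tilde X(T))\big]\le K\lambda(\sqrt T+\lambda).$$
Since $\|\sup_t|H^\lambda(t)-1|\|_2\le K\sqrt T$, the same bound holds for $E\int_0^Te\,dt$.

We now integrate (5.8). By the Cauchy–Schwarz inequality,
$$E\int_0^Tk_1(1+|X|)\,dt\le K\sqrt T,\qquad E\int_0^T|N|\,\Xi\,dt\le K\lambda\sqrt T.$$
As $k_1(s)$ vanishes unless $B(s)\in U_2$, Lemma 5.2 gives
$$E\int_0^Tk_2\Xi\,dt=E\int_0^T\frac{k_1(s)}{T-s}\,E_s\Big[\int_s^T\Xi\,dt\Big]ds\le KE\int_0^Tk_1\,ds\le K\sqrt T.$$
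Consequently, $E\int_0^Tk_1|z|\,dt\le K(\sqrt T+\lambda)$. Letting $\lambda\downarrow0$ and then $n\to\infty$, we obtain
$$E\int_0^T|z|^21_{\{B(t)\in U_2\}}\,dt\le K\sqrt T.$$
The remaining part of $E\int_0^T|z|^2dt$ is at most $KP[\sup|W|\ge\eta]^{1/2}\le K\sqrt T$. □

Call an extremal pair *pure* if its test is an indicator. For a pure pair, $X(T)$ equals $A$ or $C$. On $\{B(t)\in U_1\}$, Proposition 5.1 gives $E_t|X(T)-X(t)|^2\le K\sqrt{T-t}$. Using (5.1), we conclude that

$$\min\{|X(t)-a(B(t))|,\ |X(t)-c(B(t))|\}\le K_0(T-t)^{1/4}\quad\text{if }B(t)\in U_1,\ T-t\le1. \tag{5.10}$$

By continuity, this holds almost surely for all such $t$ at once.

Inequality (5.10) already settles the case of short maturities. For a general maturity, we shall show that it cannot persist as the capital moves from $A(0)$ to $C(0)$. Let $0<\delta<T\wedge1$ satisfy $\sqrt\delta\le\eta/2$ and $2K_0\delta^{1/4}<\inf_{U_1}h$. Put $t=T-\delta$ and
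$$\Sigma=\{|B(t)-v_0|\le\sqrt\delta\,\},\qquad\Gamma=\{B(s)\in U_1\text{ for }t\le s\le T\}.$$
On $\Sigma$ we have $E_t1_{\Gamma^c}\le K_p\delta^p$ for every $p\ge1$. We say that a pure pair is *low* on the event $\{2X(t)<(a+c)(B(t))\}$, and *high* on its complement. By (5.10), the continuous process $2X-(a+c)(B)$ does not vanish on $[t,T]$ when $\Gamma$ occurs. Therefore,

$$\text{on }\Gamma,\quad\varphi=0\text{ where the pair is low, and }\varphi=1\text{ where it is high.} \tag{5.11}$$

For two extremal pairs $(\varphi,Y)$ and $(\bar\varphi,\bar Y)$, add (4.6) to the same identity with the pairs interchanged. This gives

$$I(s):=[Y(s)-\bar Y(s)]\,[\bar X(s)-X(s)]=J(s)+\bar J(s), \tag{5.12}$$

a nonnegative supermartingale. Such products are familiar from the monotonicity method for forward–backward equations [Hu and Peng (1995)].

LEMMA 5.3. *Suppose that $v_0$ is nondegenerate. If $\delta$ is small enough, then for any two pure pairs, $I(t)\ge\delta^2$ a.s. on the part of $\Sigma$ where one is low and the other is high.*

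PROOF. Write $\beta=\beta(v_0)$. There are $u\in\{a,c\}$ and $z^*\in\mathbb R^d$ such that, with $u_0=u(v_0)$ and $z_0=\nabla u(v_0)$,
$$\gamma:=f(z^*,u_0)-f(z_0,u_0)-\beta'(z^*-z_0)>0.$$
By symmetry and (5.11), it is enough to work on an $\mathscr F(t)$-measurable part of $\Sigma$ on which $\Gamma$ implies $\bar X(T)=u(B(T))$ and $|\bar\varphi-\varphi|=1$. Restrict further to $\{J(t)<\delta^2\}$. We shall reach a contradiction on this event. All norms in this proof are conditional on $\mathscr F(t)$.

Let $\theta$ be the risk premium of $Y$. From the dynamics of $Y$, from (5.1) and from $|\beta(B(t))-\beta|\le K\sqrt\delta$, we get
$$Y(T)D=y(1+M+R),\qquad y:=Y(t)h(B(t)),\qquad M:=\int_t^T(\beta-\theta)'dW,$$
with $\|M\|_4\le K\sqrt\delta$ and $\|R\|_4\le K\delta$. Since $J(t)<\delta^2$, we have
$$E_t\big[|y(1+M+R)-1|\,1_\Gamma\big]<\delta^2.$$
Both $E_t1_\Gamma$ and $E_t[(1+M+R)1_\Gamma]$ equal $1+O(\delta)$. It follows first that $y=1+O(\delta)$, and then that $\|M\|_1\le K\delta$. By interpolation,

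$$\Big(E_t\int_t^T|\theta-\beta|^2ds\Big)^{1/2}=\|M\|_2\le\|M\|_1^{1/3}\|M\|_4^{2/3}\le K\delta^{2/3}. \tag{5.13}$$

Next, (5.1) and the bound on $E_t1_{\Gamma^c}$ give
$$\|\bar X(T)-u(B(t))-z_0'[W(T)-W(t)]\|_2\le K\delta.$$
Put $m=(E_t\int_t^T|\bar z-z_0|^2ds)^{1/2}$, so that $\|\int_t^T|f(\bar z,\bar X)|\,ds\|_2\le K\delta+L\sqrt\delta\,m$. Subtract $z_0'[W(T)-W(t)]$ from both sides of the wealth equation and take conditional standard deviations. This yields $m\le K\delta+L\sqrt\delta\,m$, and hence $m\le K\delta$ for small $\delta$. From $\bar X(s)=E_s[\bar X(T)-\int_s^Tf(\bar z,\bar X)]$, we also obtain $\|\bar X(s)-u_0\|_2\le K\sqrt\delta$ for $t\le s\le T$.

Finally, using the point $(z^*,\bar X)$ in the supremum that defines $\tilde f$, we have
$$\bar G\ge f(z^*,\bar X)-f(\bar z,\bar X)-\theta'(z^*-\bar z)\ge\gamma-K\big(|\bar z-z_0|+|\bar X-u_0|+|\theta-\beta|\big).$$
Since $y=1+O(\delta)$, the variable $Y(t)$ is bounded above and away from zero. The preceding estimates and the Cauchy–Schwarz inequality now give
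$$J(t)\ge E_t\int_t^TY\bar G\,ds\ge K^{-1}\delta-K\delta^{7/6}.$$
For small $\delta$ this exceeds $\delta^2$, a contradiction. □

PROPOSITION 5.2. *Let Assumptions 2.1 and 5.1 hold, and let $v_0\in\mathscr O$ satisfy $\beta(v_0)\in\operatorname{int}\Theta$.*

(i) *There is a constant $K$ such that no optimal portfolio exists if $T\le1$, $w\in U_1$ and $a(w)+KT^{1/4}<x<c(w)-KT^{1/4}$. All such $x$ lie in $(A(0),C(0))$.*

(ii) *If $v_0$ is nondegenerate, then for every $T>0$ and $w\in\mathbb R^d$ there is a nonempty open interval of capitals in $(A(0),C(0))$ for which no optimal portfolio exists.*

PROOF. For $x\in(A(0),C(0))$, Remark 2.1 and Proposition 4.1 show that an optimal portfolio produces a pure pair with $X(0)=x$.

(i) By (2.7) and (5.1), $|A(0)-a(w)|+|C(0)-c(w)|\le KT$. The assertion follows from (5.10) at time zero.

(ii) Suppose, to the contrary, that optimal portfolios exist for a dense set of capitals in $(A(0),C(0))$. Fix a pure pair for each of them, and fix $\delta$ as in Lemma 5.3. Take capitals $x_0<\dots<x_n$ in this set, with pairs $(\varphi_i,Y_i)$, and let $I_i$ be the process (5.12) for the pairs $i-1$ and $i$. Since $I_i(0)\ge0$, the numbers $Y_i(0)$ are nonincreasing in $i$.

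Let $\Sigma^*$ be the part of $\Sigma$ where pair $0$ is low and pair $n$ is high. On $\Sigma^*$, some two consecutive pairs are low and high, respectively. Lemma 5.3 and the supermartingale property give

$$\delta^2P[\Sigma^*]\le\sum_{i=1}^nEI_i(t)\le\sum_{i=1}^n[Y_{i-1}(0)-Y_i(0)](x_i-x_{i-1})\le Y_0(0)\max_i\,(x_i-x_{i-1}). \tag{5.14}$$

Keeping the two end capitals fixed and refining the partition, we see that $P[\Sigma^*]=0$.

On the other hand, (5.11) gives $\Sigma^*\supset\Sigma\cap\Gamma\cap\{\varphi_0=0,\varphi_n=1\}$. The event $\Sigma\cap\Gamma$ has positive probability, and $D$ is bounded away from zero on it. By (2.6),
$$\big(E\sqrt{D\varphi_0}\,\big)^2\le K_T\,(x_0-A(0)),\qquad\big(E\sqrt{D(1-\varphi_n)}\,\big)^2\le K_T\,(C(0)-x_n),$$
where $K_T$ depends only on $L$ and $T$. Hence $P[\Sigma^*]>0$ when the end capitals are close enough to $A(0)$ and $C(0)$, a contradiction. □

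We can now state the main result.

THEOREM 5.1. *Let Assumptions 2.1 and 5.1 hold. Suppose that the sets $\{h>0\}\setminus\mathscr O$ and $\{v\in\mathscr O:\beta(v)\in\partial\Theta\}$ have Lebesgue measure zero. The following are equivalent:*

(i) *$\beta(v)\notin\operatorname{int}\Theta$ for every $v\in\mathscr O$;*

(ii) *for all $T>0$, $w\in\mathbb R^d$ and $x\in(A(0),C(0))$, every solution of the dual problem satisfies (1.1);*

(iii) *for all such $T$, $w$ and $x$, an optimal portfolio exists.*

*When these conditions hold, the optimal portfolio is unique. If* (i) *fails at a nondegenerate point, then for every $T$ and $w$ there is a nonempty open interval of capitals with no optimal portfolio.*

PROOF. Since $B(T)$ has a density, it lies in $\mathscr O$ a.s. on $\{D>0\}$. As in Example 4.1, $\beta(B(T))$ is a terminal volatility of $D$. Under (i), it lies outside the closure of $\Theta$ a.s. on $\{D>0\}$. Theorem 4.1 then gives (ii) and uniqueness. That (ii) implies (iii) is Theorem 4.2 of [SC]; it also follows from Proposition 4.1 and Remark 2.1. Proposition 5.2(i), with $w=v_0$ and small $T$, shows that (iii) implies (i). The last assertion is Proposition 5.2(ii). □

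REMARK 5.1. We do not decide the case in which $\beta(v)\in\partial\Theta$ on a set of positive measure. That case includes the linear market with zero risk premium, constant interest rate and constant $C-A$, where (1.1) fails and optimal portfolios still exist [Proposition 2.2 of [SC]].

EXAMPLE 5.1. *Different rates for borrowing and lending.* Let $d=1$ and $A=0$, and take the drift (4.8) with constants $b$, $\sigma>0$ and $r<R$. Then
$$\Theta=\big[(b-R)/\sigma,\ (b-r)/\sigma\big].$$
Write $s=e^{\sigma v}$ for the terminal stock price.

For the call $c=(s-k)^+$ with $k>0$, we have $\beta=\sigma s/(s-k)$ on $\{s>k\}$. This function is strictly monotone, with range $(\sigma,\infty)$, so the two exceptional sets in Theorem 5.1 are null. At $(z,x)=(\sigma s,s-k)$ the agent is borrowing, and $\partial f/\partial z=(b-R)/\sigma$ is an endpoint of $\Theta$. Every point with $\beta\in\operatorname{int}\Theta$ is therefore nondegenerate. For any given strike, maturity and initial price, we conclude that *an optimal portfolio exists for every $x\in(0,C(0))$ if and only if*
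$$b-r\le\sigma^2.$$
In the linear market, the same threshold separates the one-sided from the two-sided success sets of Föllmer and Leukert (1999). In the two-sided regime, any positive spread $R-r$ destroys existence for an interval of capitals.

For the put $c=(k-s)^+$, the function $\beta=-\sigma s/(k-s)$ is strictly monotone on $\{s<k\}$, with range $(-\infty,0)$. At $(z,x)=(-\sigma s,k-s)$ we have $\partial f/\partial z=(b-r)/\sigma$, and nondegeneracy follows as before. *An optimal portfolio exists for every $x\in(0,C(0))$ if and only if $b\ge R$.*

EXAMPLE 5.2. *Price pressure.* Let $d=1$, $A=0$ and $g=b\pi-\varepsilon|\pi|$, with constants $\varepsilon,\sigma>0$. Then $\Theta=[(b-\varepsilon)/\sigma,(b+\varepsilon)/\sigma]$. Consider calls and puts written on the unperturbed price $e^{\sigma B(T)}$. Since $\nabla c\ne0$ on $\mathscr O$, the derivative of $f$ at $\nabla c$ is again an endpoint of $\Theta$. For any given strike, maturity and initial price, an optimal portfolio exists for all $x\in(0,C(0))$ if and only if $b+\varepsilon\le\sigma^2$ in the case of a call, and if and only if $b\ge\varepsilon$ in the case of a put.

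## REFERENCES

AMBROSIO, L., ASCENZI, O. and BUTTAZZO, G. (1989). Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands. *J. Math. Anal. Appl.* **142** 301–316.

BÉNÉZET, C., CHASSAGNEUX, J.-F. and REISINGER, C. (2021). A numerical scheme for the quantile hedging problem. *SIAM J. Financial Math.* **12** 110–157.

BÉNÉZET, C., CHASSAGNEUX, J.-F. and YANG, M. (2023). An optimal transport approach for the multiple quantile hedging problem. Preprint, arXiv:2308.01121.

BOUCHARD, B., ELIE, R. and RÉVEILLAC, A. (2015). BSDEs with weak terminal condition. *Ann. Probab.* **43** 572–604.

BOUCHARD, B., ELIE, R. and TOUZI, N. (2009). Stochastic target problems with controlled loss. *SIAM J. Control Optim.* **48** 3123–3150.

BRIAND, PH., DELYON, B., HU, Y., PARDOUX, E. and STOICA, L. (2003). $L^p$ solutions of backward stochastic differential equations. *Stochastic Process. Appl.* **108** 109–129.

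CUOCO, D. and CVITANIĆ, J. (1998). Optimal consumption choices for a large investor. *J. Econom. Dynam. Control* **22** 401–436.

DEVILLE, R. and REVALSKI, J. P. (2000). Porosity of ill-posed problems. *Proc. Amer. Math. Soc.* **128** 1117–1124.

EL KAROUI, N., PENG, S. and QUENEZ, M. C. (1997). Backward stochastic differential equations in finance. *Math. Finance* **7** 1–71.

FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

FÖLLMER, H. and LEUKERT, P. (1999). Quantile hedging. *Finance Stoch.* **3** 251–273.

HU, Y. and PENG, S. (1995). Solution of forward–backward stochastic differential equations. *Probab. Theory Related Fields* **103** 273–283.

JI, S. and ZHOU, X. Y. (2010). A generalized Neyman–Pearson lemma for $g$-probabilities. *Probab. Theory Related Fields* **148** 645–669.

KULLDORFF, M. (1993). Optimal control of favorable games with a time limit. *SIAM J. Control Optim.* **31** 52–69.

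LEUNG, T., SONG, Q. and YANG, J. (2013). Outperformance portfolio optimization via the equivalence of pure and randomized hypothesis testing. *Finance Stoch.* **17** 839–870.

MARTINI, C. (2000). On the marginal laws of one-dimensional stochastic integrals with uniformly elliptic integrand. *Ann. Inst. H. Poincaré Probab. Statist.* **36** 35–43.

SPIVAK, G. and CVITANIĆ, J. (1999). Maximizing the probability of a perfect hedge. *Ann. Appl. Probab.* **9** 1303–1328.
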